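# One layer beyond stop-loss: optimal reinsurance of log-concave risks with dependence uncertainty and expected value premiums

Claude

*Autonomous unpublished manuscript*

**Abstract**

An insurer reinsures each of $n$ lines of business at expected value premiums, subject to a total budget. The marginal distributions are known and the dependence structure is not. For worst-case convex risk measures, stop-loss treaties are known to be optimal. We prove that if the marginal densities are log-concave, one additional layer in the whole portfolio is enough for worst-case Value-at-Risk (VaR). Among all incentive compatible treaties, there is an optimal choice in which $n-1$ lines buy a stop-loss and the remaining line buys a stop-loss and one limited layer. This holds for every $n$, all loadings and all budgets, and for every law-invariant, lower semicontinuous risk measure that is quasi-concave in mixtures. For VaR, log-concavity is only needed from a point below the marginal VaR onwards. An analogous result covers lognormal, Lomax, Burr, Weibull and gamma marginals with finite means when the treaties satisfy Vajda's condition. The proof uses no formula for the worst-case risk. It represents the retained loss distributions of any program as a mixture of those of simple programs with exactly the same premium. An example with three log-concave lines shows that the extra layer and the stop-loss can both be needed on one line, so the optimality of limited stop-loss treaties for two risks does not extend to three.

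**Keywords:** Optimal reinsurance; Dependence uncertainty; Value-at-Risk; Stop-loss; Log-concavity; Vajda condition; Extreme points.

## 1 Introduction

The best known result on reinsurance design goes back to Borch (1960) and Arrow (1963): a risk-averse insurer who pays an expected value premium should buy a stop-loss treaty. Its proof rests on the convex order, and so it says nothing about criteria such as VaR or the ruin probability. For a single risk, VaR can be treated directly and leads to a limited stop-loss treaty; see Chi and Tan (2011, 2013).

For several lines of business, the risk-averse theory is well developed. Stop-loss treaties remain optimal for independent and identically distributed risks (Denuit and Vermandele, 1998) and for certain positively dependent risks (Cai and Wei, 2012). Cheung et al. (2014) reach the same conclusion for the worst case of a law-invariant convex risk measure over all dependence structures. Guerra and Moura (2021) give optimality conditions for concave utility and an arbitrary known joint law.

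Without convexity much less is known. Fadina et al. (2025) study worst-case VaR and Range-Value-at-Risk (RVaR) under general premium principles. For VaR, they prove that limited stop-loss treaties are optimal when there are two risks or the tails can be made mutually exclusive. In the other cases they rely on the convolution bounds of Blanchet et al. (2025), which are sharp for monotone tail densities. To keep the retained losses within the reach of those bounds, they admit only convex or only concave ceded loss functions. For decreasing tail densities the functions must be concave, which excludes every stop-loss with a positive finite deductible. Similar shape restrictions appear in the Pareto-optimal problem of Boonen et al. (2025), and the extended bounds of Liu et al. (2025) have sharpness conditions of the same kind. The obstacle is that a treaty places atoms in the retained loss, and no general formula is available for the worst-case VaR of three or more such losses.

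In this paper we determine the form of an optimal solution without computing the worst case. Premiums follow the expected value principle, with arbitrary non-negative loadings and an arbitrary total budget. Our main result, Theorem 2, applies to every law-invariant, lower semicontinuous risk measure that is quasi-concave in mixtures. This class contains VaR, the ruin probability, Expected Shortfall (ES), and expected disutility with any continuous increasing disutility function. If the marginals have log-concave densities on intervals starting at zero, with an atom at zero allowed, then some optimal solution has the form

$$
f_i(x)=(x-d_i)_+\quad (i\ne i_0),\qquad f_{i_0}(x)=(x-a)_+-(x-b)_++(x-c)_+ , \tag{1}
$$

where $d_i\in[0,\infty]$ and $0\le a\le b\le c\le\infty$. The search over $n$ functions thus reduces to one index and $n+2$ numbers. However large the portfolio is, a single layer separates the solution from that of Arrow and of Cheung et al. (2014).

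We complement this in four ways.

- If the logarithms of the losses have log-concave densities, as in the usual heavy-tailed models, then $n-1$ lines again buy a stop-loss, provided the treaties are required to satisfy the condition of Vajda (1962). This is part of Theorem 2. For a single risk under this condition, see Chi and Weng (2013).
- For VaR, the form (1) only needs log-concavity from a point below the marginal VaR onwards (Theorem 3).
- For monotone risk measures and a common loading, the solution (1) remains optimal among incentive compatible treaties written on all lines jointly, when these are priced at their loaded worst-case expectation (Corollary 2).
- The form (1) cannot be simplified in general. For three log-concave lines, every program of limited stop-loss treaties can be strictly suboptimal for VaR (Proposition 3). For Lomax marginals and unrestricted treaties, (1) can fail (Proposition 4).

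The main tool is Theorem 1, which represents the retained loss distributions of any program as a mixture of those of programs of the form (1), each with the same total premium. Two known facts are close to it. First, for a loss with increasing hazard rate, the relation between the dispersive and hazard rate orders (Shaked and Shanthikumar, 2007, Section 3.B) implies that a retained loss is distributed as the retention of a stop-loss with a random deductible. Second, one linear constraint typically forces randomization in only one component, as in Dubins (1962) and the Shapley–Folkman lemma (Starr, 1969). Together, these facts leave one line with a lottery over two deductibles, which in general corresponds to no treaty. To stay inside the non-convex set of attainable distributions, we show that log-concavity turns incentive compatibility into a system of reverse convex constraints. We then use the linearization idea of reverse convex programming (Hillestad and Jacobsen, 1980). The count of degrees of freedom is similar in spirit to the proof of the localization theorem by Fradelizi and Guédon (2004).

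Our premium principle is less general than that of Fadina et al. (2025), and among the RVaR measures we cover only ES and the limiting case VaR. We identify the form of the solution and do not give its parameters in closed form.

Section 2 describes the model. Section 3 contains the mixture representation and the main theorem. Section 4 treats VaR, and Section 5 treats joint treaties. Section 6 gives the two examples and Section 7 concludes. The proofs are in the Appendix.

## 2 Model description and notation

We work on an atomless probability space, and use "increasing" and "decreasing" in the weak sense. Line $i\in\{1,\dots,n\}$ has a loss $X_i\ge0$ with distribution $F_i$, survival function $\bar F_i=1-F_i$ and $0<\mathbb E(X_i)<\infty$. The set of all random vectors with marginals $\mathbf F=(F_1,\dots,F_n)$ is $\mathcal E_n(\mathbf F)$.

A treaty is a ceded loss function $f$, and its retention is $R_f(x)=x-f(x)$. The incentive compatible treaties and the Vajda treaties are, respectively,

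$$
\mathcal D=\{f: f(0)=0,\ 0\le f(y)-f(x)\le y-x \text{ for } 0\le x\le y\},
$$

$$
\mathcal V=\{f\in\mathcal D: f(x)/x\text{ is increasing on }(0,\infty)\}.
$$

The class $\mathcal V$ contains all convex members of $\mathcal D$. Each line has an admissible class $\mathcal C_i\in\{\mathcal D,\mathcal V\}$, and a *program* is an element $\mathbf f$ of $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_n$. We give $\mathcal D$ the topology of pointwise convergence. By the Arzelà–Ascoli theorem, $\mathcal D$ and $\mathcal V$ are compact and metrizable.

Given loadings $\theta_i\ge 0$, the expected ceded losses, the total premium and the insurer's total cost are

$$
e(\mathbf f)=\big(\mathbb E f_i(X_i)\big)_{i=1}^n,\qquad \pi(\mathbf f)=\sum_{i=1}^n(1+\theta_i)\mathbb E f_i(X_i),\qquad S^{\mathbf f}(\mathbf x)=\sum_{i=1}^nR_{f_i}(x_i)+\pi(\mathbf f).
$$

For a budget $P\in[0,\infty]$ and a risk measure $\rho$, the problem is

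$$
\text{minimize}\quad J(\mathbf f)=\sup_{\mathbf X\in\mathcal E_n(\mathbf F)}\rho\big(S^{\mathbf f}(\mathbf X)\big)\quad\text{over }\mathbf f\in\mathcal C\text{ with }\pi(\mathbf f)\le P. \tag{2}
$$

Here $\rho$ maps non-negative integrable random variables to $(-\infty,\infty]$. It is law-invariant, so we also apply it to distributions. We use two conditions.

- **(R1)** $\rho$ is lower semicontinuous in $L^1$.
- **(R2)** $\rho(\lambda G+(1-\lambda)H)\ge\min\{\rho(G),\rho(H)\}$ for all distributions $G,H$ in its domain and all $\lambda\in[0,1]$.

For $\alpha\in(0,1)$, let $\mathrm{VaR}_\alpha(Y)=\inf\{s:\mathbb P(Y\le s)\ge\alpha\}$. Then

$$
\mathrm{VaR}_\alpha(Y)>s\iff \mathbb P(Y>s)>1-\alpha. \tag{3}
$$

The ruin probability $\mathbb P(Y>s)$ is lower semicontinuous and linear in the distribution of $Y$. Hence both it and VaR satisfy (R1) and (R2). So do ES, all concave distortion risk measures, and $\mathbb E u(Y)$ for every continuous increasing $u:[0,\infty)\to\mathbb R$.

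Next we describe the marginals. Let $\mathcal M$ consist of the distributions on $[0,\infty)$ with finite mean whose restriction to $(0,\infty)$ has a density $\varphi$ that is continuous and positive on some interval $(0,\omega)$, $0<\omega\le\infty$, and zero beyond it. An atom at zero is allowed. Define

$$
\mathcal M_{lc}=\{F\in\mathcal M:\ \log\varphi(x)\text{ is concave on }(0,\omega)\},
$$

$$
\mathcal M_{gc}=\{F\in\mathcal M:\ \log\varphi(e^z)\text{ is concave on }(-\infty,\log\omega)\}.
$$

The first class contains the exponential and censored normal distributions, the uniform distributions on $[0,\omega]$, and the gamma and Weibull distributions with shape at least one. The second contains the lognormal distributions, all gamma and Weibull distributions, and the Lomax (Pareto II) and Burr distributions with finite mean.

**Assumption 1.** For each $i$, either $\mathcal C_i=\mathcal D$ and $F_i\in\mathcal M_{lc}$, or $\mathcal C_i=\mathcal V$ and $F_i\in\mathcal M_{gc}$.

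Finally we define the treaties that appear in the solutions. For $g\in[0,\infty]$, $t>0$ and $x\ge0$, put

$$
\tau_g(t)=t+g,\quad \sigma_g(x)=(x-g)_+\quad\text{if }\mathcal C_i=\mathcal D;\qquad\quad \tau_g(t)=e^gt,\quad\sigma_g(x)=e^{-g}x\quad\text{if }\mathcal C_i=\mathcal V.
$$

For an integer $k\ge0$, let $\mathcal S_i(k)\subset\mathcal C_i$ be the set of treaties with retention

$$
R(x)=\min\{x,\ d,\ a_1\vee\sigma_{g_1}(x),\dots,a_k\vee\sigma_{g_k}(x)\},\qquad d,a_j,g_j\in[0,\infty], \tag{4}
$$

and let

$$
\mathcal S^n(k)=\bigcup_{k_1+\dots+k_n=k}\mathcal S_1(k_1)\times\dots\times\mathcal S_n(k_n).
$$

These sets increase with $k$. They are compact, since (4) is continuous in its parameters.

The set $\mathcal S_i(0)$ consists of the stop-loss treaties $(x-d)_+$, including full cover and no cover. Write $l_{a,b}(x)=(x-a)_+-(x-b)_+$ for the limited stop-loss, or layer, with $0\le a\le b\le\infty$. If $\mathcal C_i=\mathcal D$, then

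$$
\mathcal S_i(1)=\{x\mapsto l_{a,b}(x)+(x-c)_+:\ 0\le a\le b\le c\le\infty\}. \tag{5}
$$

If $\mathcal C_i=\mathcal V$, then $\mathcal S_i(1)$ consists of the treaties

$$
x\mapsto\max\big\{\min\{(x-a)_+,\,wx\},\ (x-d)_+\big\},\qquad a,d\in[0,\infty],\ w\in[0,1], \tag{6}
$$

which combine a deductible, a quota share and a stop-loss.

## 3 Optimal reinsurance under mixture quasi-concave risk measures

For a treaty $f_i$ on line $i$, write $N_{f_i}(t)=\mathbb P(R_{f_i}(X_i)>t)$ for the survival function of the retained loss. Our first result involves no risk measure.

**Theorem 1.** *Suppose that Assumption 1 holds, and let $C$ be a real $k\times n$ matrix. For every $\mathbf f\in\mathcal C$ there is a Borel probability measure $\nu$ on the compact set*

$$
\{\mathbf h\in\mathcal S^n(k):\ Ce(\mathbf h)=Ce(\mathbf f)\}
$$

*such that*

$$
N_{f_i}(t)=\int N_{h_i}(t)\,\nu(d\mathbf h)\qquad\text{for all }t\ge0\text{ and }i=1,\dots,n. \tag{7}
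$$

Two features matter. One measure $\nu$ serves all the lines, so dependence structures chosen separately for the programs $\mathbf h$ can be mixed into a dependence structure for $\mathbf f$. Also, every component satisfies the constraints exactly, and not only on average. These features give the main result.

**Theorem 2.** *Suppose that Assumption 1 holds and that $\rho$ satisfies (R1) and (R2).*

*(i) Let $C$ be a real $k\times n$ matrix with first row $(1+\theta_1,\dots,1+\theta_n)$. For every $\mathbf f\in\mathcal C$ there is $\mathbf h\in\mathcal S^n(k)$ with $Ce(\mathbf h)=Ce(\mathbf f)$ and $J(\mathbf h)\le J(\mathbf f)$.*

*(ii) For every $P\in[0,\infty]$, problem (2) has an optimal solution in $\mathcal S^n(1)$. That is, all lines except one line $i_0$ buy a stop-loss. Line $i_0$ buys a treaty of the form (5) if $\mathcal C_{i_0}=\mathcal D$, and of the form (6) if $\mathcal C_{i_0}=\mathcal V$.*

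The theorem requires neither convexity nor monotonicity of $\rho$. Part (i) shows that each further linear constraint on the expected ceded losses adds at most one term to (4), in the portfolio as a whole. For instance, a lower bound on the insurer's expected profit can be imposed together with the budget by taking $k=2$.

The theorem also applies, one line at a time, to independent risks.

**Corollary 1.** *Under the assumptions of Theorem 2, let $X_1,\dots,X_n$ be independent. Then the minimum of $\rho(S^{\mathbf f}(\mathbf X))$ over $\mathbf f\in\mathcal C$ with $\pi(\mathbf f)\le P$ is attained with $f_i\in\mathcal S_i(1)$ for every $i$.*

One might expect an increasing hazard rate to be enough in Theorem 1. However, if the representation is required for all excess losses, it characterizes log-concavity of the density.

**Proposition 1.** *Let $X\sim F\in\mathcal M$, and take $n=2$, $\mathcal C_1=\mathcal C_2=\mathcal D$ and $C=(1,1)$. Then $F\in\mathcal M_{lc}$ if and only if, for every $u\in(0,\omega)$, the conclusion of Theorem 1 holds when both marginals are the distribution of $(X-u)_+$.*

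## 4 Optimal reinsurance under VaR

Worst-case VaR depends only on the upper parts of the marginals, but the premium depends on their lower parts too. Applying Theorem 2 to the tails alone could therefore leave an additional low layer on every line. The next result shows that this does not happen.

**Theorem 3.** *Let $\rho=\mathrm{VaR}_\alpha$ with $\alpha\in(0,1)$, and let $\mathcal C_i=\mathcal D$ for all $i$. Suppose that for each $i$ there is $u_i\ge0$ such that the distribution of $(X_i-u_i)_+$ belongs to $\mathcal M_{lc}$, and either $u_i=0$ or $u_i<\mathrm{VaR}_\alpha(X_i)$. Then, for all loadings $\theta_i\ge0$ and every budget $P\in[0,\infty]$, problem (2) has an optimal solution of the form (1).*

Below $u_i$, the marginals are arbitrary.

For two exponential risks and a sufficiently large budget, the explicit solutions in Table 1 of Fadina et al. (2025) show an asymmetry: outside a boundary case, one of the two covers is unlimited. Theorem 3 shows that this asymmetry persists for any number of lines, any budget and all log-concave tails. VaR permits the insurer to disregard events of total probability $1-\alpha$, and one might expect it to exploit this by limiting the cover of every line. In fact it never needs a limited layer on more than one line.

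## 5 Multi-line treaties under dependence uncertainty

So far, each treaty has depended on the loss of one line. Suppose now that a single reinsurer, with loading $\theta\ge0$, offers every treaty in

$$
\mathcal I=\Big\{I:[0,\infty)^n\to[0,\infty):\ I(\mathbf 0)=0,\ \ 0\le I(\mathbf y)-I(\mathbf x)\le\sum_{i=1}^n(y_i-x_i)\ \text{ for }\mathbf x\le\mathbf y\Big\}.
$$

This class includes aggregate stop-loss treaties and limits shared between lines. The reinsurer does not know the dependence structure either. Its premium and the insurer's total cost are

$$
\Pi(I)=(1+\theta)\sup_{\mathbf X\in\mathcal E_n(\mathbf F)}\mathbb E I(\mathbf X),\qquad S^I(\mathbf x)=\sum_{i=1}^nx_i-I(\mathbf x)+\Pi(I).
$$

For $I(\mathbf x)=\sum_i f_i(x_i)$, this is the model of Section 2 with $\theta_i=\theta$ for all $i$. We use these loadings throughout this section.

**Proposition 2.** *For arbitrary marginals with finite means and every $I\in\mathcal I$, there is $\mathbf f\in\mathcal D^n$ with $\pi(\mathbf f)\le\Pi(I)$ and $S^{\mathbf f}(\mathbf x)\le S^I(\mathbf x)$ for all $\mathbf x$.*

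This is a short consequence of optimal transport duality and the standard regularization of dual potentials. That unknown dependence favours separate contracts is a theme of Carroll (2017), in the setting of multidimensional screening. Combining Proposition 2 with Theorems 2 and 3 gives the following at once.

**Corollary 2.** *Suppose either that all $F_i\in\mathcal M_{lc}$ and $\rho$ is monotone and satisfies (R1) and (R2), or that the assumptions of Theorem 3 hold. Then the minimum of $\sup_{\mathbf X\in\mathcal E_n(\mathbf F)}\rho(S^I(\mathbf X))$ over $I\in\mathcal I$ with $\Pi(I)\le P$ is attained at $I(\mathbf x)=\sum_if_i(x_i)$ for some $\mathbf f$ of the form (1).*

## 6 Examples

In both examples $\rho=\mathrm{VaR}_\alpha$, $\mathcal C_i=\mathcal D$ for all $i$, and $p=1-\alpha$.

### 6.1 Limited stop-loss is not always optimal for three risks

**Example 1.** Fix any $\alpha\in[1/2,1)$ and any common loading $\theta\ge0$. Put $\eta=1/(100(1+\theta))$, and choose $\kappa\ge1$ with $0.99^\kappa\le\eta/200$. Let

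$$
\bar F_1(x)=\eta p\,(3-x)_+,\qquad \bar F_2(x)=\bar F_3(x)=(1-\eta)p\,(1-x^\kappa)_+,\qquad x\ge0,
$$

and let $P=3(1+\theta)\eta p=0.03p$. All three marginals belong to $\mathcal M_{lc}$ and have continuous quantile functions.

**Proposition 3.** *In Example 1, the program $f_1(x)=l_{0,1}(x)+(x-2)_+$, $f_2=f_3=0$ is feasible and has $J(\mathbf f)\le1.03$. Every feasible program with $f_1=l_{a,b}$ for some $0\le a\le b\le\infty$ has $J(\mathbf f)>1.05$.*

Hence the solution given by Theorem 2 has $i_0=1$ and uses two separate covers on that line. In particular, the optimality of limited stop-loss treaties in Theorem 1(i) of Fadina et al. (2025) does not extend from $n=2$ to $n=3$, even for expected value premiums.

The two covers play different roles. The upper cover ensures that the total retained loss can exceed one only if two lines have a retained loss at the same time. The lower cover makes retained losses so rare that this cannot happen with probability greater than $p$.

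### 6.2 The assumption on the marginals cannot be dropped

**Example 2.** Let $n=2$, $\alpha\in(0,1)$, $P=\infty$, and $\bar F_1(x)=\bar F_2(x)=(1+x)^{-2}$.

**Proposition 4.** *In Example 2 with $\theta_1=\theta_2=0$, the unique optimal program is $f_1=f_2=l_{0,b}$, where $\bar F_1(b)=p/2$. For all sufficiently small loadings, no program of the form (1) is optimal.*

These marginals belong to $\mathcal M_{gc}$. Thus, for heavy tails, the conclusion that all lines but one buy a stop-loss needs a restriction such as Vajda's condition.

## 7 Conclusion

We have studied reinsurance of several lines with unknown dependence and expected value premiums. For log-concave marginals, and any lower semicontinuous law-invariant risk measure that is quasi-concave in mixtures, an optimal program consists of stop-loss treaties and at most one further layer. For VaR, log-concave tails suffice, and the further layer can be needed in addition to a stop-loss on the same line. For the standard heavy-tailed families, the corresponding result holds among Vajda treaties.

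Three cases are not settled by this method: unrestricted treaties for heavy-tailed risks at every budget, nonlinear premium principles, and general RVaR, which does not satisfy (R2).

## 8 Appendix

### 8.1 Proofs in Section 3

For treaties $f,h$ on a line with loss $X$,

$$
\int_0^\infty|N_f(t)-N_h(t)|\,dt\le\mathbb E|f(X)-h(X)|,\qquad \mathbb Ef(X)=\mathbb EX-\int_0^\infty N_f(t)\,dt. \tag{8}
$$

By dominated convergence, $e$ and $\pi$ are continuous, and $f\mapsto N_f$ is continuous into $L^1(0,\infty)$. For fixed $\mathbf X$, the map $\mathbf f\mapsto S^{\mathbf f}(\mathbf X)$ is continuous into $L^1$. Under (R1), $J$ is therefore a supremum of lower semicontinuous functions. The feasible set of (2) is compact and contains $\mathbf 0$. Hence **(2) has an optimal solution for arbitrary marginals with finite means.**

We first consider one line satisfying Assumption 1 and omit its index. Put $m=\bar F(0)$. The function $\bar F$ is a continuous, strictly decreasing bijection from $(0,\omega)$ onto $(0,m)$, and it vanishes on $[\omega,\infty]$. For $\delta>0$ we can therefore define $T:[0,m)\to[0,m)$ by

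$$
T(\bar F(x))=\bar F(\tau_\delta(x)),\qquad x\in(0,\infty],
$$

where $\tau_\delta(\infty)=\infty$. Clearly $0\le T(y)\le y$.

**Lemma 1.** *The function $T$ is continuous, increasing and convex. For every admissible treaty $f$ and every $t>0$,*

$$
N_f(t)\le\bar F(t)<m,\qquad N_f(\tau_\delta(t))\le T(N_f(t)).
$$

*Proof.* If the admissible class is $\mathcal D$, put $H(z)=\bar F(z)$ and $U=(0,\omega)$. If it is $\mathcal V$, put $H(z)=\bar F(e^z)$ and $U=(-\infty,\log\omega)$. In both cases $\psi=-H'$ is positive, continuous and log-concave on $U$, and zero to the right of $U$. Hence $r(z)=\psi(z+\delta)/\psi(z)$ is non-negative and decreasing on $U$. For $z\in U$,

$$
T(H(z))=H(z+\delta)=\int_z^{\sup U}r(v)\psi(v)\,dv=\int_0^{H(z)}r(H^{-1}(y))\,dy .
$$

The last integrand is non-negative and increasing in $y$. This proves the first statement.

The bound $N_f(t)\le\bar F(t)$ follows from $R_f(x)\le x$. Let $x=\sup\{v:R_f(v)\le t\}\in[t,\infty]$, so that $N_f(t)=\bar F(x)$. If $x=\infty$, both sides of the last inequality are zero. Otherwise $R_f(x)=t$, and we have $R_f(\tau_\delta(x))\le\tau_\delta(t)$. For $\mathcal D$ this holds because $R_f$ is 1-Lipschitz, and for $\mathcal V$ because $R_f(v)/v$ is decreasing. Thus $R_f(X)>\tau_\delta(t)$ implies $X>\tau_\delta(x)$, an event of probability $T(N_f(t))$. $\square$

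For each line, choose a finite grid $0<t_{i0}<\dots<t_{iM_i}$ with $t_{ij}=\tau_\delta(t_{i,j-1})$, and let $T_i$ be the map above. Let $K$ be the set of arrays $y=(y_{ij})$ such that

$$
0\le y_{i0}\le\bar F_i(t_{i0}),\qquad 0\le y_{ij}\le T_i(y_{i,j-1})\quad(1\le j\le M_i),\qquad i=1,\dots,n. \tag{9}
$$

All entries in row $i$ are at most $\bar F_i(t_{i0})<\bar F_i(0)$, so $K$ is compact. By Lemma 1, $(N_{f_i}(t_{ij}))\in K$ for every $\mathbf f\in\mathcal C$.

Call a coordinate of $y\in K$ *free* if both of its inequalities in (9) are strict, and *tight* if it is positive and equals its upper bound. Every coordinate is exactly one of free, tight and zero.

**Lemma 2.** *Let $L$ be a linear map from arrays to $\mathbb R^k$. Every $y\in K$ is a finite convex combination of points $z\in K$ that satisfy $Lz=Ly$ and have at most $k$ free coordinates.*

*Proof.* The set $K_0=\{z\in K:Lz=Ly\}$ is compact. By Minkowski's theorem, $y$ is a finite convex combination of extreme points of the convex hull of $K_0$, and these points belong to $K_0$. It suffices to show that a point $z\in K_0$ with more than $k$ free coordinates is the midpoint of two distinct points of $K_0$.

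The *block* of a free coordinate $(i,j)$ consists of $(i,j)$ and the maximal, possibly empty, run of tight coordinates $(i,j+1),\dots,(i,j')$ that follows it. Distinct blocks are disjoint. To each block attach the array $v$ that vanishes outside the block and satisfies

$$
v_{ij}=1,\qquad v_{il}=T_i'(z_{i,l-1})\,v_{i,l-1}\quad(j<l\le j'),
$$

where $T_i'$ is the right derivative. This derivative is finite, because $0<z_{i,l-1}<\bar F_i(0)$.

These arrays are linearly independent and there are more than $k$ of them. Hence some linear combination $w\ne0$ of them satisfies $Lw=0$. We check that $z+\varepsilon w$ satisfies (9) for all sufficiently small $\varepsilon$ of either sign.

Since $w$ vanishes wherever $z$ does, the entries of row $i$ stay in $[0,\bar F_i(0))$. A zero coordinate stays zero, and satisfies (9) because $T_i\ge0$. At a free coordinate, the strict inequalities persist by continuity. A tight coordinate $(i,0)$ belongs to no block and is unchanged.

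It remains to consider a tight coordinate $(i,l)$ with $l\ge1$. Either $(i,l-1)$ and $(i,l)$ lie in the same block, or neither lies in any block. In both cases $w_{il}=T_i'(z_{i,l-1})w_{i,l-1}$. By convexity of $T_i$,

$$
z_{il}+\varepsilon w_{il}=T_i(z_{i,l-1})+T_i'(z_{i,l-1})\,\varepsilon w_{i,l-1}\le T_i(z_{i,l-1}+\varepsilon w_{i,l-1}).
$$

Thus $z\pm\varepsilon w\in K_0$, as required. $\square$

**Lemma 3.** *If $z\in K$ has at most $k$ free coordinates, then there is $\mathbf h\in\mathcal S^n(k)$ with $N_{h_i}(t_{ij})=z_{ij}$ for all $i$ and $j$.*

*Proof.* We treat one row and omit its index. For the retention (4) and $t>0$, we have $R(x)>t$ exactly when $d>t$, $x>t$, and $x>\tau_{g_l}(t)$ for every $l$ with $a_l\le t$. Therefore

$$
\mathbb P(R(X)>t)=\mathbf 1_{\{t<d\}}\,\bar F\big(\tau_{G(t)}(t)\big),\qquad G(t)=\max\{g_l:a_l\le t\}, \tag{10}
$$

with $\max\emptyset=0$.

Let $d$ be the first grid point at which the row vanishes, and $d=\infty$ if there is none. Since $T(0)=0$, all later entries vanish too.

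For $t_j<d$, let $x_j\in(0,\omega)$ solve $\bar F(x_j)=z_j$. By (9), $x_0\ge t_0$ and $x_j\ge\tau_\delta(x_{j-1})$, with equality exactly at the tight coordinates. Since $\tau_g\circ\tau_{g'}=\tau_{g+g'}$, we can write $x_j=\tau_{G_j}(t_j)$ with $0=G_{-1}\le G_0\le G_1\le\cdots$, where $G_j>G_{j-1}$ exactly when $j$ is free.

In (4), use one pair $(a,g)=(t_j,G_j)$ for each free coordinate $j$. By (10), this treaty reproduces the row. The total number of pairs over all rows is at most $k$. $\square$

**Proof of Theorem 1.** For an integer $r\ge2$, take $\delta=r^{-2}$ and $t_{i0}=1/r$, and let $M_i$ be the first index with $t_{iM_i}\ge r$. In every row, consecutive grid points differ by at most $r(e^{1/r^2}-1)$. Put

$$
\varepsilon_r=\frac1r+r\big(e^{1/r^2}-1\big)+\max_i\int_r^\infty\bar F_i(t)\,dt,
$$

so that $\varepsilon_r\to0$. For decreasing functions $N,\tilde N$ with values between $0$ and $\bar F_i$, monotonicity gives

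$$
\Big|\int_0^\infty N(t)\,dt-\sum_{j<M_i}(t_{i,j+1}-t_{ij})N(t_{ij})\Big|\le\varepsilon_r, \tag{11}
$$

$$
\int_0^\infty|N(t)-\tilde N(t)|\,dt\le\varepsilon_r\qquad\text{if }N=\tilde N\text{ on the grid of line }i. \tag{12}
$$

Apply Lemma 2 to $y=(N_{f_i}(t_{ij}))$ and to

$$
Lz=C\Big(\sum_{j<M_i}(t_{i,j+1}-t_{ij})z_{ij}\Big)_{i=1}^n,
$$

and apply Lemma 3 to each point of the resulting combination. We obtain a finitely supported probability measure $\nu_r$ on $\mathcal S^n(k)$ that satisfies (7) at the grid points. By (8), (11) and (12), there is a constant $c_0$ depending only on $C$ such that

$$
\int|Ce(\mathbf h)-Ce(\mathbf f)|\,\nu_r(d\mathbf h)\le c_0\varepsilon_r,\qquad \Big\|N_{f_i}-\int N_{h_i}\,\nu_r(d\mathbf h)\Big\|_{L^1}\le\varepsilon_r .
$$

Since $\mathcal S^n(k)$ is compact and metrizable, a subsequence of $(\nu_r)$ converges weakly to a probability measure $\nu$ on it. The first estimate and the continuity of $e$ show that $\nu$ is concentrated on $\{\mathbf h: Ce(\mathbf h)=Ce(\mathbf f)\}$.

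For every $s\ge0$, the map $\mathbf h\mapsto\int_s^\infty N_{h_i}(t)\,dt$ is continuous. The second estimate and Fubini's theorem therefore give

$$
\int_s^\infty N_{f_i}(t)\,dt=\int_s^\infty\!\!\int N_{h_i}(t)\,\nu(d\mathbf h)\,dt,\qquad s\ge0.
$$

Both sides of (7) are right-continuous in $t$, so (7) holds for all $t\ge0$. $\square$

**Proof of Theorem 2.** Fix $\mathbf f\in\mathcal C$. Let $\mathcal N$ be the convex set of $n$-tuples of survival functions of non-negative integrable random variables, with the metric of $L^1(0,\infty)^n$. For $\mathbf N\in\mathcal N$, define

$$
\Phi(\mathbf N)=\sup\Big\{\rho\Big(\sum_{i=1}^nY_i+\pi(\mathbf f)\Big):\ Y_i\text{ has survival function }N_i,\ i=1,\dots,n\Big\}.
$$

Every such vector can be written as $Y_i=q_i(U_i)$, where $q_i$ is the quantile function associated with $N_i$ and each $U_i$ is uniform on $(0,1)$. We use three properties of $\Phi$.

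First, write $\mathbf N_{\mathbf h}=(N_{h_1},\dots,N_{h_n})$. The quantile function of $R_{h_i}(X_i)$ is $R_{h_i}\circ F_i^{-1}$, so every coupling of the retained losses comes from a member of $\mathcal E_n(\mathbf F)$. Hence $J(\mathbf h)=\Phi(\mathbf N_{\mathbf h})$ whenever $\pi(\mathbf h)=\pi(\mathbf f)$.

Second, $\Phi$ is lower semicontinuous. The $L^1$ distance between two quantile functions equals that between the survival functions. For fixed $(U_1,\dots,U_n)$, the map $\mathbf N\mapsto\rho(\sum_iq_i(U_i)+\pi(\mathbf f))$ is thus lower semicontinuous by (R1), and $\Phi$ is the supremum of these maps.

Third, $\Phi$ is quasi-concave. A mixture of a coupling of $\mathbf N$ and a coupling of $\mathbf N'$, with weights $\lambda$ and $1-\lambda$, is a coupling of $\lambda\mathbf N+(1-\lambda)\mathbf N'$. The distribution of the sum is the corresponding mixture, so (R2) applies.

Let $\nu$ be given by Theorem 1, and let $\mathcal H$ be its support. Every $\mathbf h\in\mathcal H$ has $\pi(\mathbf h)=\pi(\mathbf f)$, by the choice of the first row of $C$.

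Suppose that $\Phi(\mathbf N_{\mathbf h})>\Phi(\mathbf N_{\mathbf f})$ for all $\mathbf h\in\mathcal H$. By lower semicontinuity, the compact set $\{\mathbf N_{\mathbf h}:\mathbf h\in\mathcal H\}$ is covered by finitely many closed balls of $\mathcal N$ on which $\Phi>\Phi(\mathbf N_{\mathbf f})$. Partition $\mathcal H$ into finitely many Borel sets, each of which is mapped into one of these balls. On each set of positive measure, the $\nu$-average of $\mathbf N_{\mathbf h}$ belongs to $\mathcal N$ and lies in the same ball.

By (7), $\mathbf N_{\mathbf f}$ is a finite convex combination of these averages. Quasi-concavity then gives $\Phi(\mathbf N_{\mathbf f})>\Phi(\mathbf N_{\mathbf f})$, a contradiction. This proves (i).

For (ii), apply (i) with $k=1$ to an optimal solution of (2). $\square$

**Proof of Corollary 1.** An optimal program exists by compactness and (R1). Fix a line $i$, and let $Z$ be the sum of the retained losses and premiums of the other lines. Let $\tilde\rho(G)$ be the value of $\rho$ at the convolution of $G$ with the distribution of $Z$. Convolution is linear in $G$ and does not increase the $L^1$ distance between distribution functions, so $\tilde\rho$ satisfies (R1) and (R2).

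Theorem 2(i), with $n=k=1$ and the risk measure $\tilde\rho$, replaces $f_i$ by a member of $\mathcal S_i(1)$ with the same premium and no larger risk. Do this for $i=1,\dots,n$ in turn. $\square$

**Proof of Proposition 1.** If $F\in\mathcal M_{lc}$, then the distribution of $(X-u)_+$ is in $\mathcal M_{lc}$ too, and Theorem 1 applies.

For the converse, fix $\delta>0$ and put $m=\bar F(0)$. Define $A$ on $[0,m)$ by $A(0)=0$ and $A(\bar F(x))=\int_x^{x+\delta}\bar F(t)\,dt$ for $x\in(0,\omega)$. Then $A$ is continuous and increasing, and

$$
A'(\bar F(x))=\int_0^\delta\frac{\varphi(x+t)}{\varphi(x)}\,dt. \tag{13}
$$

Suppose that a retained loss $Y=R_h((X-u)_+)$, with $h\in\mathcal D$, satisfies $Y\le\delta$ almost surely. If $\mathbb P(Y>0)=\bar F(x)>0$, then $Y\le(X-x)_+\wedge\delta$ almost surely. Hence, in all cases,

$$
\mathbb EY\le A(\mathbb P(Y>0)). \tag{14}
$$

Take $0<y_0<y_1<m$ and $y=(y_0+y_1)/2$. Define $u<x$ by $\bar F(u)=y_1$ and $\bar F(x)=y$. On both lines, choose the treaty for $(X-u)_+$ whose retained loss is $(X-x)_+\wedge\delta$. The total expected retained loss is $2A(y)$.

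Let $\nu$ represent this program. By (7) at $t=\delta$, the retained losses of $\nu$-almost every component are bounded by $\delta$. By (7) at $t=0$, one such component has probabilities $y',y''$ of a positive retained loss with $y'+y''\le2y$. Its total expected retained loss is also $2A(y)$, so (14) gives

$$
2A(y)\le A(y')+A(y'').
$$

One of its two treaties is a stop-loss, so we may assume that $y'\in\{0,y_1\}$. If $y'=y_1$, then $y''\le y_0$. If $y'=0$, we use $y''\le y_1$. In either case $2A(y)\le A(y_0)+A(y_1)$. Hence $A$ is convex, and the right side of (13) is decreasing in $x$ for every $\delta>0$.

Fix $s\in(0,\omega)$ and put $\ell(x)=\log\varphi(x+s)-\log\varphi(x)$ on $(0,\omega-s)$. Comparing (13) at $x$ and at $x+s$, for small $\delta$, shows that there are arbitrarily small $t>0$ with $\ell(x+t)\le\ell(x)$.

It follows that $\ell$ is decreasing. Indeed, if $x_1<x_2$ and $\ell(x_1)<\ell(x_2)$, then the property just shown fails at the largest $x\in[x_1,x_2]$ with $\ell(x)\le\ell(x_1)$. Thus the continuous function $\log\varphi$ has decreasing increments, and so it is concave. $\square$

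### 8.2 Proofs in Section 4

For continuous increasing functions $R_1,\dots,R_n$, write

$$
W(R_1,\dots,R_n)=\sup_{\mathbf X\in\mathcal E_n(\mathbf F)}\mathrm{VaR}_\alpha\Big(\sum_{i=1}^nR_i(X_i)\Big).
$$

The next lemma is a version of the standard reduction to the tails; compare Bernard et al. (2014). We include a proof because we use left quantiles and make no continuity assumption.

**Lemma 4.** *Suppose that for each $i$, either $v_i=0$, or $v_i>0$ and $\bar F_i(v_i)>1-\alpha$. Then*

$$
W(R_1,\dots,R_n)=W\big(R_1(\cdot\vee v_1),\dots,R_n(\cdot\vee v_n)\big).
$$

*Proof.* Only the inequality "$\ge$" needs proof. Let $s$ be smaller than the right side. By (3), there is $\mathbf X\in\mathcal E_n(\mathbf F)$ for which the event $E=\{\sum_iR_i(X_i\vee v_i)>s\}$ has probability greater than $1-\alpha$. Choose $q\in(1-\alpha,1)$ such that $q\le\mathbb P(E)$, and $q\le\bar F_i(v_i)$ whenever $v_i>0$.

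Let $\mathbf Y$ have the conditional law of $\mathbf X$ given $E$. Write each $Y_i$ as its quantile function evaluated at a uniform variable $U_i$. Since $\mathbb P(Y_i>x)\le\bar F_i(x)/q$ for all $x$, we have almost surely

$$
Y_i':=F_i^{-1}(1-q+qU_i)\ge Y_i\vee v_i .
$$

Using an independent coin, let $\mathbf X'$ equal $\mathbf Y'$ with probability $q$, and $(F_i^{-1}((1-q)U_i))_{i=1}^n$ otherwise. Then $\mathbf X'$ has marginals $\mathbf F$ and $\mathbb P(\sum_iR_i(X_i')>s)\ge q>1-\alpha$. By (3), $W(R_1,\dots,R_n)>s$. $\square$

**Proof of Theorem 3.** If $u_i>0$, then $\bar F_i(u_i)>1-\alpha$ by (3). By right-continuity, we can fix $v_i>u_i$ with $\bar F_i(v_i)>1-\alpha$. If $u_i=0$, put $v_i=0$.

Consider the operation that replaces $R_{f_i}(x)$ on $[0,v_i]$ by $x\wedge R_{f_i}(v_i)$. It produces an admissible retention that is at least as large as the old one. By Lemma 4, it leaves $W$ unchanged. It lowers the premium strictly unless the two retentions agree $F_i$-almost everywhere. So the operation preserves feasibility and optimality.

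When $u_i>0$, the loss $X_i$ has a positive density on $(u_i,v_i)$, and both retentions are continuous. It follows that *every* optimal program $\mathbf f$ satisfies

$$
R_{f_i}(u_i)=u_i\wedge R_{f_i}(v_i),\qquad i=1,\dots,n. \tag{15}
$$

Take an optimal program $\mathbf f$ and apply the operation to all lines. With $r_i=R_{f_i}(u_i)$, we then have

$$
f_i(x)=l_{r_i,u_i}(x)+\hat f_i((x-u_i)_+),\qquad\text{where }\hat f_i(z)=f_i(u_i+z)-f_i(u_i)\text{ and }\hat f_i\in\mathcal D.
$$

For any $\hat{\mathbf h}\in\mathcal D^n$, define $\mathbf h\in\mathcal D^n$ by $h_i(x)=l_{r_i,u_i}(x)+\hat h_i((x-u_i)_+)$. Then

$$
R_{h_i}(x\vee u_i)=r_i+R_{\hat h_i}((x-u_i)_+).
$$

Let $\hat J$ and $\hat\pi$ be the objective and the premium for the excess losses $(X_i-u_i)_+$. Every coupling of these losses comes from a member of $\mathcal E_n(\mathbf F)$. By Lemma 4, applied with the thresholds $u_i$, the difference $J(\mathbf h)-\hat J(\hat{\mathbf h})$ does not depend on $\hat{\mathbf h}$. Neither does $\pi(\mathbf h)-\hat\pi(\hat{\mathbf h})$.

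Theorem 2(i), applied to the excess losses and $\hat{\mathbf f}$, therefore gives $\hat{\mathbf h}\in\mathcal S^n(1)$ for which $\mathbf h$ is feasible and optimal. It remains to check the form of $h_i$.

If $r_i=u_i$, then $h_i$ is a translate of $\hat h_i$ and has the same form. If $r_i<u_i$, then (15), applied to $\mathbf h$, gives $R_{h_i}(v_i)=r_i$. Hence $\hat h_i(z)=z$ on $[0,v_i-u_i]$. The lowest non-empty cover of $\hat h_i$ thus starts at zero, and after translation it merges with the layer $l_{r_i,u_i}$.

In both cases, $h_i$ is a stop-loss if $\hat h_i$ is, and it has the form (5) otherwise. Hence $\mathbf h$ has the form (1). $\square$

### 8.3 Proofs in Section 5

**Proof of Proposition 2.** Put $V=\sup_{\mathbf X\in\mathcal E_n(\mathbf F)}\mathbb EI(\mathbf X)$. The function $I$ is continuous and satisfies $0\le I(\mathbf x)\le\sum_ix_i$, and the marginals have finite means. By the duality theorem of Kellerer (1984), $V$ is the infimum of $\sum_i\mathbb E\psi_i(X_i)$ over all $F_i$-integrable functions $\psi_i:[0,\infty)\to(-\infty,\infty]$ with $\sum_i\psi_i(x_i)\ge I(\mathbf x)$ everywhere.

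Take such functions with value at most $V+\varepsilon$. For $i=1,\dots,n$ in turn, replace $\psi_i$ by

$$
x_i\mapsto\sup_{(x_j)_{j\ne i}}\Big\{I(\mathbf x)-\sum_{j\ne i}\psi_j(x_j)\Big\}.
$$

This preserves the constraint and does not increase $\psi_i$. The new function is a supremum of increasing 1-Lipschitz functions and is finite somewhere. It is therefore finite, increasing and 1-Lipschitz.

After all the replacements, put $f_i=\psi_i-\psi_i(0)\in\mathcal D$ and $\beta=\sum_i\psi_i(0)\ge I(\mathbf 0)=0$. Then

$$
I(\mathbf x)\le\beta+\sum_{i=1}^nf_i(x_i),\qquad\beta+\sum_{i=1}^n\mathbb Ef_i(X_i)\le V+\varepsilon .
$$

Let $\varepsilon\downarrow0$. By compactness of $[0,V+1]\times\mathcal D^n$, some pair $(\beta,\mathbf f)$ satisfies these inequalities with $\varepsilon=0$. For this pair, $\pi(\mathbf f)\le\Pi(I)-(1+\theta)\beta$ and $S^{\mathbf f}(\mathbf x)\le S^I(\mathbf x)-\theta\beta$. $\square$

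### 8.4 Proofs in Section 6

**Proof of Proposition 3.** The first program has expected ceded loss

$$
\eta p\Big(\int_0^1(3-x)\,dx+\int_2^3(3-x)\,dx\Big)=3\eta p,
$$

so its premium is $P$. Its three retained losses lie in $[0,1]$, and their sum can exceed one only if at least two of them are positive. The expected number of positive retained losses is $2\eta p+2(1-\eta)p=2p$. By Markov's inequality, the sum exceeds one with probability at most $p$ under every dependence structure. Hence $J(\mathbf f)\le1+P\le1.03$.

Now let $\mathbf f$ be feasible with $f_1=l_{a,b}$, so that $\sum_i\mathbb Ef_i(X_i)\le3\eta p$. Write $Y=R_{f_1}(X_1)$ and $N=N_{f_1}$. We claim that

$$
N(0.1)+N(1.1)>2.04\,\eta p. \tag{16}
$$

If $a>0.1$, this follows from $N(0.1)=2.9\,\eta p$. If $a\le0.1$, then $g=b-a$ is less than $1.38$, since otherwise

$$
\mathbb Ef_1(X_1)\ge\eta p\int_{0.1}^{1.48}(3-x)\,dx=3.0498\,\eta p .
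$$

In that case $N(0.1)+N(1.1)=(4.8-2g)\eta p$, and (16) follows again.

Put $q=\mathbb P(X_2>0.99)$. By the choice of $\kappa$, we have $(1-1.005\eta)p\le q\le p$. The budget gives

$$
f_2(0.99)+f_3(0.99)\le3\eta p/q<0.031. \tag{17}
$$

Let $E_0=\{Y>1.1\}$ and $E_1=\{0.1<Y\le1.1\}$. Their union has probability at most $3\eta p$. Split $E_1$ into two events $E_{12},E_{13}$ of equal probability. Since $p\le1/2$ and $\eta\le 0.01$, we can choose an event $E_2$, disjoint from $E_0\cup E_1$, with probability $q-\mathbb P(E_1)/2$. For $j=2,3$, the event $E_{1j}\cup E_2$ has probability $q$, so we can choose $X_j\sim F_j$ with $\{X_j>0.99\}=E_{1j}\cup E_2$.

By (17), the total retained loss exceeds $1.1$ on $E_0$, exceeds $1.09-0.031=1.059$ on $E_1$, and exceeds $1.98-0.031$ on $E_2$. By (16),

$$
\mathbb P(E_0\cup E_1\cup E_2)=\frac{N(0.1)+N(1.1)}2+q>1.02\,\eta p+(1-1.005\eta)p>p .
$$

Hence $J(\mathbf f)>1.05$ by (3). $\square$

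**Proof of Proposition 4.** Write $\bar F$ for the common survival function, and let $b(\gamma)$ solve $\bar F(b(\gamma))=\gamma$, with $b(0)=\infty$. The retained losses have continuous quantile functions. The formula of Makarov (1981) and Rüschendorf (1982), in the form used in the proof of Proposition 3 of Fadina et al. (2025), gives

$$
W(R_{f_1},R_{f_2})=\min\big\{R_{f_1}(b(\gamma_1))+R_{f_2}(b(\gamma_2)):\ \gamma_1,\gamma_2\ge0,\ \gamma_1+\gamma_2=p\big\}.
$$

The minimum is attained because the expression is continuous in $(\gamma_1,\gamma_2)$, with values in $[0,\infty]$.

We have $\mathbb EX_i=1$ and $\mathbb E(X_i-b(\gamma))_+=\sqrt\gamma$. Since $R_{f_i}(x)\le R_{f_i}(b(\gamma))+(x-b(\gamma))_+$ for all $x$,

$$
R_{f_i}(b(\gamma))+\mathbb Ef_i(X_i)\ge1-\sqrt\gamma .
$$

For $\gamma>0$, equality holds if and only if $R_{f_i}(x)=(x-b(\gamma))_+$ for all $x$.

With zero loadings, it follows that $J(\mathbf f)\ge2-\sqrt{2p}$. Equality holds exactly when $f_1=f_2=l_{0,b(p/2)}$, because $\sqrt{\gamma_1}+\sqrt{\gamma_2}$ is maximal only at $\gamma_1=\gamma_2=p/2$.

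Neither of these treaties is a stop-loss. So, for zero loadings, the minimum of the lower semicontinuous function $J$ on the compact set $\mathcal S^2(1)$ is strictly greater than $2-\sqrt{2p}$. Loadings $\theta_1,\theta_2$ change $J$ by at most $\theta_1+\theta_2$, uniformly in $\mathbf f$. The strict gap therefore persists for small loadings. $\square$
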